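# Weakly convex sets in random Delaunay graphs are Euclidean only in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms based on geodesic convexity are applied to graphs built on point clouds, on the premise that convex sets of vertices resemble convex regions of the underlying space. Convergence of shortest-path distances does not decide whether this is so, because a hull is generated by unboundedly many rounds of shortest paths. We settle the question for the Delaunay graph of a Poisson process in $\mathbb R^d$ with edge weights $|x-y|^\alpha$, for all $d\ge2$ and $\alpha\ge0$. In the plane, rescaled convex and weakly convex hulls converge to their Euclidean counterparts. In every higher dimension, convexity collapses: the hull of $d+1$ distant vertices in general position is infinite and has positive density everywhere. The same holds for every weakly convex set containing a fixed fraction of the vertices of a large ball, already when its distance threshold is a large constant. Hence a convex region can be approximated by such hypotheses if and only if $d=2$. The proof makes no assumption on the unknown fluctuation exponents of first-passage percolation.

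**Keywords:** weak convexity • vertex classification • Delaunay graphs • first-passage percolation

## 1 Introduction

A set of vertices of a graph is *convex* if it contains all shortest paths between its elements. It is *$\theta$-convex*, or *weakly convex*, if this is required only for pairs at distance at most $\theta$. Stadtländer, Horváth and Wrobel (2021) propose weakly convex sets as a hypothesis class for arbitrary metric spaces, and show that a consistent weakly convex hull of the positive examples can be found efficiently. They test the method on Delaunay graphs of random points in the unit square. There, the number of examples needed for a given accuracy hardly grows with the size of the graph.

An efficient algorithm is useful only if its hypothesis class can express the concepts of interest. For a graph built on a point cloud, the most basic such concept is the set of vertices in a convex region. One expects it to be nearly convex in the graph, since long shortest paths are nearly straight. However, a hull is formed by adding shortest paths again and again, so small deviations may accumulate.

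We show that they accumulate without bound in all dimensions except two. In the plane, hulls in the Poisson–Delaunay graph converge to Euclidean hulls (Theorem 2), in line with the experiments. For $d\ge3$, the hull of the corners of a large simplex spreads through all of $\mathbb R^d$. So does every $\theta$-convex set occupying a fixed fraction of a large ball, once $\theta$ exceeds a constant independent of the size of the ball (Theorem 3). The results cover the unweighted graph, Euclidean edge lengths, and all other powers of the lengths. In particular, the collapse is not caused by ties between shortest paths.

The mechanism is as follows. Suppose that a convex set is dense below a horizontal hyperplane. A shortest path between two of its points near the hyperplane sometimes rises above it. For $d\ge3$ there is room for many independent parallel trials, so such bumps occur everywhere. Convexity fills the gaps between the bumps, and the set advances. The difficulty is that filling a gap also loses height, because the paths used for it may dip. We must show that the gain exceeds the loss without knowing the size of either. We must also allow for endpoints that are chosen by the convex set, not by us.

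**Outline.** Section 2 discusses earlier work and Section 3 fixes the notation. Section 4 states the results and collects basic estimates. Sections 5 and 6 treat the planar and the higher-dimensional setting, and Section 7 lists open problems. A concentration estimate is proved in the Appendix.

## 2 Related Work

Convexity restricted to nearby pairs goes back to Farber and Jamison (1986) for graphs and to Ekin, Hammer and Kogan (2000) for Boolean functions. Geodesic convexity has been used for vertex classification (Thiessen and Gärtner, 2021; Seiffarth, Horváth and Wrobel, 2023) and for cluster recovery (Bressan et al., 2021). These learning results take convexity of the target as an assumption. We ask which targets can satisfy it.

The closest geometric result is due to Lytchak and Petrunin (2022). In a generic Riemannian manifold of dimension at least three, they show that the connected convex hull of a finite set is not closed unless the set lies on a geodesic. Their theorem is local and rests on Jacobi fields. It does not say that hulls are large, and small Riemannian balls are always convex. We know of no earlier result on the large-scale shape of hulls in first-passage percolation in dimension three or more.

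First-passage percolation on Delaunay graphs was introduced by Vahidi-Asl and Wierman (1990), and power-weighted distances by Howard and Newman (1997). Our upper bounds on fluctuations follow Talagrand (1995) and Howard and Newman (2001). Stronger bounds for a continuum model were recently obtained by Armstrong and Bou-Rabee (2026).

We also need a *lower* bound on the wandering of paths that nearly matches the upper bound. The bounds of Licea, Newman and Piza (1996) do not suffice for this. A matching bound is predicted by the scaling relation $\chi=2\xi-1$. Chatterjee (2013) and Auffinger and Damron (2014) prove this relation under unverified hypotheses, and Basu, Sidoravicius and Sly (2023) prove a version for isotropic planar models. Proposition 11 is a weaker statement that holds unconditionally in every dimension. Its proof uses the comparison of parallel paths from the first two papers, and a multi-scale improvement of concentration in the spirit of the third. Planting a shortcut by resampling is an idea of van den Berg and Kesten (1993).

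## 3 Preliminaries

Fix $d\ge2$ and $\alpha\ge0$. All constants may depend on them. We write $B(p,r)$ for the closed Euclidean ball, $[p,q]$ for the segment, and $\operatorname{conv}$ for the Euclidean convex hull. The *height* of $x\in\mathbb R^d$ is $x_d$. The word "within" always refers to Euclidean distance. A set $K$ *$h$-fills* $U\subseteq\mathbb R^d$ if every point of $U$ is within $h$ of $K$.

Let $P$ be a Poisson process of unit intensity in $\mathbb R^d$. In its *Delaunay graph* $G$, two points of $P$ are adjacent if they lie on the boundary of an open ball containing no point of $P$. Such a ball is a *witness* of the edge. The edge $xy$ has weight $|x-y|^\alpha$, the weight of a path $\gamma$ is $\operatorname{wt}(\gamma)$, and $D$ is the shortest-path distance. A path is *almost shortest* if its weight exceeds the distance between its ends by at most $1$. Subpaths inherit this property.

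For $U\subseteq\mathbb R^d$, the subgraph $G[U]$ has vertex set $P\cap U$ and consists of the edges with a witness inside $U$. It depends only on $P\cap U$.

Let $I(x,y)$ be the set of vertices on shortest paths from $x$ to $y$. For $\theta\in[0,\infty]$, a set $K\subseteq P$ is *$\theta$-convex* if $I(x,y)\subseteq K$ for all $x,y\in K$ with $D(x,y)\le\theta$. *Convex* means $\infty$-convex. The smallest $\theta$-convex superset of $A$ is $\rho_\theta(A)$. We call $K$ *convex on $U$* if $I(x,y)\subseteq K$ for all $x,y\in K\cap U$.

For finite $A\subseteq\mathbb R^2$, let $\operatorname{conv}_t(A)$ be the smallest closed superset of $A$ that contains $[x,y]$ whenever it contains $x,y$ with $|x-y|\le t$. By Stadtländer et al. (2021), it is a finite union of convex polygons, its *blocks*, at pairwise distance greater than $t$. It increases with $t$ and takes finitely many values.

The vertex nearest to $p\in\mathbb R^d$ is $\hat p$, and $\widehat A=\{\hat a:a\in A\}$. Put
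$$T(p,q)=D(\hat p,\hat q),\qquad \mu=\lim_{r\to\infty}\mathbb E\,T(0,re_1)/r .$$
The limit exists and is positive by Lemma 6.

Events $E_r$ hold *with overwhelming probability* (w.o.p.) if $1-\mathbb P(E_r)=O(r^{-k})$ for every $k$. Almost surely, they then hold for all large integers $r$. The symbol $\lambda_r$ stands for $(\log r)^C$, where the constant $C$ may change between occurrences. We use two standard results.

**Theorem 1.**

(i) (Talagrand, 1995.) *Let $f$ be a function on a finite product of probability spaces. Suppose that every $\omega$ has a set $J$ of at most $k$ coordinates such that $f(\omega')\le f(\omega)+c\,|\{j\in J:\omega'_j\ne\omega_j\}|$ for all $\omega'$. Then $f$ deviates from its median by more than $uc\sqrt k$ with probability at most $4e^{-u^2/4}$.*

(ii) (Liggett, Schonmann and Stacey, 1997, with the Peierls argument.) *Fix $k$ and $\varepsilon>0$. Consider a stationary $k$-dependent site percolation on $\mathbb Z^d$ whose density is sufficiently close to $1$. Almost surely it has a unique infinite open cluster, which contains the origin with probability at least $1-\varepsilon$. Moreover, w.o.p., every connected set of at least $\log^2r$ sites meeting $B(0,r^2)$ is at least half open. In this last statement, diagonal adjacency is allowed.*

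## 4 Weak Convexity in Random Delaunay Graphs

In the plane, weak convexity in $G$ has the expected limit.

**Theorem 2.** *Let $d=2$. Almost surely, the following holds for every finite non-empty $A\subseteq\mathbb R^2$. For $t=\infty$ and for all but finitely many $t\in(0,\infty)$,*
$$n^{-1}\rho_{\mu tn}(\widehat{nA})\longrightarrow\operatorname{conv}_t(A)\qquad(n\to\infty)$$
*in Hausdorff distance.*

Our main result is that the opposite happens in all other dimensions.

**Theorem 3.** *Let $d\ge3$ and $\varepsilon>0$. There are constants $s,\theta_0$ and a random set $Z\subseteq\mathbb R^d$ such that, almost surely:*

(i) *for every ball $U$, the ratio $\operatorname{vol}(Z\cap nU)/\operatorname{vol}(nU)$ converges to a limit of at least $1-\varepsilon$;*

(ii) *for every finite $A\subseteq\mathbb R^d$ not contained in a hyperplane and all large $n$, the hull $\rho_\infty(\widehat{nA})$ $s$-fills $Z$;*

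(iii) *for all large $n$, every $\theta_0$-convex set with at least $\varepsilon n^d$ vertices in $B(0,n)$ $s$-fills $Z$.*

Part (iii) applies to all $\theta\ge\theta_0$, since $\theta$-convex sets are then $\theta_0$-convex. It limits the hypothesis class itself, whatever the algorithm and the number of examples.

**Corollary 4.** *Let $C$ be a compact convex set with non-empty interior, lying in the interior of $B(0,1)$. Label a vertex in $B(0,n)$ positive if it lies in $nC$, and negative otherwise. If $d=2$, then almost surely there are convex sets misclassifying $o(n^2)$ of these vertices. If $d\ge3$, there are constants $c,\theta_0>0$ such that almost surely, for all large $n$, every $\theta_0$-convex set misclassifies at least $cn^d$ of them.*

*Proof.* The planar case follows from Lemma 9 below. For $d\ge3$, apply Theorem 3 with $\varepsilon=\min\{1,\operatorname{vol}C\}/2$. A set with fewer than $\varepsilon n^d$ vertices in $B(0,n)$ misses $\Omega(n^d)$ positive vertices. Any other $\theta_0$-convex set $s$-fills $Z\cap nU$, where $U$ is a fixed closed ball in the interior of $B(0,1)\setminus C$. By (i), it contains $\Omega(n^d)$ negative vertices. ∎

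### 4.1 Basic Properties of Shortest Paths

Call $P$ *$r$-regular on $U$* if every open ball of radius $\log r$ centered in $U$ contains at least one and at most $2\operatorname{vol}B(0,\log r)$ points. By the Poisson tail bounds and a union bound over a net, $P$ is w.o.p. $r$-regular on $B(0,r^k)$, for every fixed $k$.

**Lemma 5.** *Let $P$ be $r$-regular on a ball $U$, with $r$ large. In the part of $U$ at distance at least $\lambda_r$ from its boundary:*

(i) *every edge meeting this part has only witnesses of radius less than $\log r$;*

(ii) $T(p,q)\le\lambda_r(1+|p-q|)$;

(iii) *a path of weight $t$ has at most $\lambda_r(1+t)$ edges.*

*The same holds, up to constant factors, if the radius and the upper bound in the definition of regularity are multiplied by constants.*

*Proof.* A larger witness would contain an empty ball of radius $\log r$ centered in $U$. This gives (i).

If $x\ne y$ are vertices, then $y$ lies outside the Voronoi cell of $x$, so some neighbor of $x$ is closer to $y$ than $x$ is. Hence $x$ and $y$ are joined by a path inside $B(y,|x-y|)$. For (ii), subdivide $[p,q]$ into pieces of length at most $1$, and apply this to the vertices nearest to consecutive subdivision points.

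For (iii), any $\lambda_r$ consecutive edges of a path leave the ball of radius $\log r$ around their first vertex. So one of them has weight at least $1/\lambda_r$. ∎

In particular, shortest paths exist almost surely. The next lemma is proved in the Appendix.

**Lemma 6.**

(i) *For every $a>1/2$ there is a function $m$ such that $|T(0,re_1)-m(r)|\le r^a$ w.o.p.*

(ii) *The limit $\mu$ exists and is positive. If the bound in (i) holds for some $a\in(0,1)$ and some function $m$, then $m(r)=\mu r+O(r^a)$.*

(iii) *If $\alpha=1$, then $\mu>1$.*

Define $X(p,q)=T(p,q)-\mu|p-q|$ and
$$\chi=\inf\{a>0:\ |X(0,re_1)|\le r^a\text{ w.o.p.}\},\qquad \xi=\frac{1+\chi}2 .$$
By Lemma 6, $0\le\chi\le1/2$ and $1/2\le\xi\le3/4$.

**Lemma 7.** *Fix $\delta>0$ and $k$. W.o.p., for all $p,q\in B(0,r^k)$ with $|p-q|\le r$:*

(i) $|X(p,q)|\le r^{\chi+\delta}$;

(ii) *the vertex set of every almost shortest path from $\hat p$ to $\hat q$ has Hausdorff distance at most $r^{\xi+\delta}$ from $[p,q]$.*

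*Proof.* We may assume $\delta<1/4$. Rounding $p,q$ to $\mathbb Z^d$ changes $X$ by at most $\lambda_r$. Pairs at distance at most $r^{\delta/2}$ are covered by Lemma 5(ii). For the others, use the definition of $\chi$ and a union bound. This proves (i).

By Lemma 5, the path in (ii) stays within $r\lambda_r$ of $p$. Applying (i) at that scale, each of its vertices $z$ satisfies
$$|p-z|+|z-q|\le|p-q|+r^{\chi+\delta}\lambda_r .$$
So $z$ is within $r^{\xi+\delta/2}\lambda_r$ of $[p,q]$. Since the edges are shorter than $2\log r$, every point of $[p,q]$ is also this close to a vertex of the path. ∎

We refer to the following consequence as *locality*. If $U$ contains the $r^{0.8}$-neighborhood of $[p,q]$, then w.o.p. the vertices $\hat p,\hat q$, their distance, and the shortest paths between them are the same in $G[U]$ as in $G$.

The last lemma of this section is deterministic. Call $K$ *$h$-straight on $U$* if it $h$-fills $[x,y]$ for all $x,y\in K\cap U$. Call $K$ *dense at $(m,t)$* if it $t/2$-fills $B(m,t)$.

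**Lemma 8.**

(i) *If $K$ is $h$-straight on $B(m,t+dh)$, then it $dh$-fills $\operatorname{conv}(K\cap B(m,t))$.*

(ii) *Let $K$ be dense at $(m,t)$ and let $s\le t/2$. If $K$ is $u/(8d)$-straight on $B(m,2u)$ for all $u\in[s,t]$, then $K$ is dense at $(m,s)$.*

*Proof.* By induction on $j\le d$, a convex combination of $j+1$ points of $K\cap B(m,t)$ is within $jh$ of $K$. Carathéodory's theorem gives (i).

For (ii), suppose that $K$ is dense at $(m,u)$. For each unit vector $e$ it has a point within $u/2$ of $m+ue$. Hence $\operatorname{conv}(K\cap B(m,3u/2))\supseteq B(m,u/2)$. By (i), $K$ $u/8$-fills this ball, so it is dense at $(m,u')$ for all $u'\in[u/4,u/2]$. Now iterate, writing $t/s$ as a product of factors in $[2,4]$. ∎

## 5 The Planar Setting

In the plane, a shortest enclosing cycle stops the growth of a hull. The exchange argument showing this is classical.

**Lemma 9.** *Let $d=2$. Almost surely, for every non-empty compact convex $C$, there are convex sets $K_n\supseteq P\cap nC$ lying within $o(n)$ of $nC$.*

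*Proof.* The graph $G$ is plane. Say that a cycle *encloses* $nC$ if the closed region it bounds contains $nC$. Let $C'$ be a convex polygon with $C$ in its interior. Join the vertices nearest to consecutive corners of $nC'$ by shortest paths. By Lemma 7, the resulting closed walk has weight $\mu n\operatorname{per}(C')+o(n)$, avoids $nC$, and winds once around it. It therefore contains an enclosing cycle.

By Lemma 5, all enclosing cycles of weight $O(n)$ lie in $B(0,n\lambda_n)$. Among those of minimum weight, choose a cycle $\sigma_n$ whose region is maximal under inclusion. Let $K_n$ be the set of vertices in this region.

Suppose that a shortest path between vertices of $K_n$ leaves the region. It then has a subpath $\pi$ whose ends are on $\sigma_n$ and which is otherwise outside. These ends cut $\sigma_n$ into two arcs. One arc forms with $\pi$ a cycle with a larger region. The other has weight at least $\operatorname{wt}(\pi)$. This contradicts the choice of $\sigma_n$, so $K_n$ is convex.

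For any $\eta>0$, a bounded number of vertices of $\sigma_n$ span a polygon of perimeter at least $(1-\eta)\operatorname{per}(\operatorname{conv}\sigma_n)$. A closed polygonal curve through them is at least this long. Lemma 7(i) thus gives
$$\operatorname{wt}(\sigma_n)\ge\mu(1-\eta)\operatorname{per}(\operatorname{conv}\sigma_n)-o(n).$$
Letting $\eta\to0$ and $C'\to C$, we see that the convex sets $n^{-1}\operatorname{conv}\sigma_n\supseteq C$ have perimeter tending to $\operatorname{per}(C)$. The perimeter is the integral of the support function, so these sets converge to $C$. ∎

*Proof of Theorem 2.* Apply Lemma 9 to the closed $\eta$-neighborhoods of the blocks of $\operatorname{conv}_t(A)$. For small $\eta$ and large $n$, the resulting convex sets cover $\widehat{nA}$. By Lemma 7(i), their pairwise $D$-distances exceed $\mu tn$, so their union is $\mu tn$-convex. Hence the rescaled hulls lie within $o(1)$ of $\operatorname{conv}_t(A)$.

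Let $H$ be a subsequential Hausdorff limit of the rescaled hulls. It contains $A$. By Lemma 7, it contains $[x,y]$ whenever $x,y\in H$ and $|x-y|<t$. So $H\supseteq\operatorname{conv}_{t'}(A)$ for all $t'<t$. For $t=\infty$ and for all but finitely many other $t$, one of these sets equals $\operatorname{conv}_t(A)$. ∎

## 6 The Higher-Dimensional Setting

Throughout this section $L$ is large, $\beta=1/200$, and
$$w=L^{\xi-\beta},\qquad \ell=L^{\beta/(4d)},\qquad s=\ell^{1/3},\qquad p=-\tfrac L2e_1,\qquad q=\tfrac L2e_1 .$$
We show that paths of length about $L$ rise to height $w$ with non-negligible probability (Section 6.1). We then make such a bump unavoidable for every convex set that is dense near its ends (Section 6.2). The assumption $d\ge3$ is first used in Section 6.3, where the bumps produce unbounded growth.

### 6.1 The Wandering of Shortest Paths

A convex set need not contain any prescribed vertex, even where it is dense. We therefore single out vertices that it must approach. Let $\Gamma$ be a constant. A vertex $v$ is an *anchor* if

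- $P$ is $s$-regular on $B(v,s^2)$, and
- every $K\subseteq P$ that is dense at $(v,s)$ and convex on $B(v,2s)$ contains a vertex $v'$ with $D(v,v')\le\Gamma$.

By Lemma 5, whether $v$ is an anchor is determined by $P\cap B(v,2s^2)$. Also, paths of weight at most $\Gamma$ from an anchor stay within $s$ of it.

**Lemma 10.** *One can choose $\Gamma$ so that, for all large $L$, the vertex $\hat0$ is an anchor with probability at least $0.99$. Any given ball of radius $\ell$ then contains an anchor w.o.p.*

*Proof.* By Lemma 7, there are constants $u_0,\Gamma$ such that the following hold together with probability at least $0.995$:

- $|\hat0|\le u_0$;
- all vertices in $B(0,2u_0)$ have pairwise $D$-distance at most $\Gamma$;
- for all $u\ge u_0$ and all vertices $x,y\in B(0,3u)$, the set $I(x,y)$ $u/(8d)$-fills $[x,y]$.

On this event, Lemma 8(ii) shows that every $K$ as in the definition is dense at $(\hat0,u_0)$. So $K$ has a vertex in $B(0,2u_0)$. The regularity condition has probability tending to $1$, which proves the first claim.

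A ball of radius $\ell=s^3$ contains $\Omega(s)$ disjoint balls $B(a,3s^2)$. The events that $B(a,s)$ contains an anchor are independent, and each has probability at least $0.9$. ∎

An *anchor pair* consists of anchors $x\in B(p,\ell)$ and $y\in B(q,\ell)$.

**Proposition 11.** *There are arbitrarily large $L$ such that, with probability at least $L^{-\beta}$, some almost shortest path joining an anchor pair has a vertex of height greater than $w$.*

The cases $\chi=0$ and $\chi>0$ need different arguments. The first rests on the fact that Möbius transformations preserve empty balls.

**Lemma 12.** *Let $\chi=0$, so that $w=L^{1/2-\beta}$. For all large $L$, with probability at least $1/6$, some almost shortest path from $\hat p$ to $\hat q$ has a vertex of height greater than $w$.*

*Proof.* Let $E$ be the event that some shortest path from $\hat p$ to $\hat q$ lies in the slab $\{|x_d|\le w\}$. If $\mathbb P(E)\le2/3$, the claim follows by reflection. So assume $\mathbb P(E)>2/3$.

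Put $\zeta=16w/L^2$ and
$$\phi(x)=\frac{1+\zeta^2L^2/4}{1-2\zeta x_d+\zeta^2|x|^2},\qquad \Phi(x)=\phi(x)\,(x-\zeta|x|^2e_d)+4we_d .$$
The map $\Phi$ is a composition of two inversions, two translations and a dilation. It fixes $p$ and $q$, has Jacobian $\phi^d$, and satisfies $|\Phi(x)-\Phi(y)|^2=\phi(x)\phi(y)|x-y|^2$. Let $\eta=w^2/L^2=L^{-1-2\beta}$. On $S=\{|x|\le2L,\ |x_d|\le20w\}$ we have
$$\phi(x)=1+O(\eta),\qquad \Phi(x)=x+(4w-\zeta|x|^2)e_d+o(1). \tag{1}$$
In particular, both $S$ and $\Phi(S)$ contain $S'=\{|x|\le L,\ |x_d|\le2w\}$.

Let $P'$ be a Poisson process of intensity $\phi^d$, so that $Q=\Phi(P')$ has the same law as $P$. Couple $P$ and $P'$ by taking the points of one Poisson process in $\mathbb R^d\times[0,\infty)$ below the graphs of $1$ and $\phi^d$. Given either process, the other is obtained on $S$ by deleting each point with probability $O(\eta)$ and adding points with intensity $O(\eta)$.

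With probability at least $1/3$, the event $E$ holds for both $P$ and $Q$. Choose corresponding paths $\gamma$ and $\gamma'$, as functions of $P$ and of $Q$ respectively. W.o.p., each has weight $O(L)$ and at most $L\lambda_L$ edges, with witnesses of radius less than $\log L$ inside $S'$. Fix one witness for each edge. The probability that the coupling deletes a vertex of either path, or adds a point to one of these witnesses, is $O(\eta L\lambda_L)=o(1)$.

Thus, apart from probability $o(1)$, $\Phi(\gamma)$ is a path in the Delaunay graph of $Q$, and $\Phi^{-1}(\gamma')$ is a path in $G$. The ends also correspond with probability $1-o(1)$. Indeed, $P$ and $P'$ then agree within $2\log L$ of $p$ and $q$, and $\Phi$ changes distances there by a factor $1+o(1)$.

By (1), the weights of the two paths change by $O(\eta L)=o(1)$. As $\gamma$ is a shortest path,
$$\operatorname{wt}(\Phi(\gamma))\le\operatorname{wt}(\gamma)+o(1)\le\operatorname{wt}(\Phi^{-1}(\gamma'))+o(1)\le\operatorname{wt}(\gamma')+o(1).$$
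So $\Phi(\gamma)$ is almost shortest for $Q$. By Lemma 7, $\gamma$ has a vertex within $L^{0.8}$ of the origin. By (1), its image has height at least $3w-o(w)$. The required event therefore has probability at least $1/3-o(1)$. ∎

For $\chi>0$ we need to know that the fluctuation $X$ changes little when the endpoints are moved.

**Lemma 13.** *Let $\chi>0$ and $0<\tau\le\beta$. W.o.p., for all $a,b\in B(0,L^2)$ with $L/2\le|a-b|\le2L$, and all $a',b'$ with $|a-a'|,|b-b'|\le L^{\xi-\tau}$,*
$$|X(a,b)-X(a',b')|\le L^{\chi(1-\tau/3)} .$$

*Proof.* Move one endpoint at a time. By symmetry, it suffices to bound $X(a,b')-X(a,b)$ from above by $o(L^{\chi(1-\tau/3)})$ when $L/3\le|a-b|\le3L$.

Put $u=L^{1-\tau/2}$ and fix $0<\delta<\chi\tau/6$. By Lemma 7, a shortest path from $\hat a$ to $\hat b$ has a vertex $z$ within $O(L^{\xi+\delta})$ of the point of $[a,b]$ at distance $u$ from $b$. We have $T(a,b')\le T(a,b)-T(z,b)+T(z,b')$. With $f(y)=|y-z|-|y-a|$, this reads
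$$X(a,b')-X(a,b)\le X(z,b')-X(z,b)+\mu\,(f(b')-f(b)).$$
On $[b,b']$, the gradient of $f$ is the difference of two unit vectors at angle $O(L^{\xi+\delta}/u)$. Using Lemma 7(i) at scale $2u$ and $2\xi-1=\chi$, the right side is
$$O\big(u^{\chi+\delta}+L^{\chi-\tau/2+\delta}\big)=O\big(L^{\chi(1-\tau/2)+\delta}\big),$$
as required. ∎

*Proof of Proposition 11.* For $\chi=0$, combine Lemmas 10 and 12. Let $\chi>0$, and suppose that the assertion fails for all large $L$. We derive a concentration bound that contradicts the definition of $\chi$.

*Step 1: better concentration with high probability.* By Lemma 10 and reflection, with probability at least $1-3L^{-\beta}$, some anchor pair is joined by a shortest path inside $\{|x_d|\le w\}$. Let $D_0$ be the distance in $G[\{|x_d|\le2w\}]$, and put
$$Y=\min\{D_0(x,y)-\mu|x-y|:\ x\in P\cap B(p,\ell),\ y\in P\cap B(q,\ell)\}.$$
Every term is at least $X(x,y)$, with equality for the pair just found when witnesses are small. Put $\Delta=L^{\chi(1-\beta/6)}$. By Lemma 13 with $\tau=\beta/2$, we have $|Y-X(p,q)|\le\Delta$ with probability at least $1-4L^{-\beta}$.

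Define $Y'$ in the same way after translating $p$, $q$ and the slab by $5we_d$. It is independent of $Y$. By Lemma 13 again, $|Y-Y'|\le3\Delta$ with probability at least $1-9L^{-\beta}$. Fixing a suitable value $m(L)$ of $Y'$ gives
$$\mathbb P\big(|X(p,q)-m(L)|>4\Delta\big)\le13L^{-\beta} \tag{2}$$
for all large $L$. In particular, $|m(L)|\le L^{\chi+o(1)}$.

*Step 2: better concentration with overwhelming probability.* Put $\tau=\beta/(10d)$ and $\sigma=\chi\tau/3$. Given a large real $N$, let $M=\lceil N^{\sigma/(1+\sigma)}\rceil$ and $L=N/M$, so that $M\sim L^\sigma$. For $0\le i\le M$, let $S_i$ be the $(d-1)$-dimensional ball of radius $L^{\xi+\tau}$ centered at $iLe_1$ and orthogonal to $e_1$.

Distances between points of $S_{i-1}$ and $S_i$ exceed $L$ by at most $2L^{\chi+2\tau}=o(L^{\xi-\tau})$. We can therefore choose $O(L^{4\tau(d-1)})$ *test pairs* $(a,b)$ with $|a-b|=L$, such that each pair in $S_{i-1}\times S_i$ is componentwise within $L^{\xi-\tau}$ of a test pair. Call $i$ *bad* if one of its test pairs has $|X(a,b)-m(L)|>4\Delta$. By (2) and isotropy, this has probability $O(L^{-0.6\beta})$. So the expected number of bad indices is at most $L^{-\beta/2}$.

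By locality, we may decide whether $i$ is bad in $G[\{(i-2)L<x_1<(i+1)L\}]$. Indices in one residue class modulo $3$ then behave independently. Hence, w.o.p., at most $3\log L$ indices are bad.

If $i$ is not bad, Lemma 13 gives $|X(a,b)-m(L)|\le5L^{\chi-\sigma}$ on all of $S_{i-1}\times S_i$. For bad $i$ we use Lemma 7(i). Thus, for every $\delta>0$, w.o.p.
$$\Big|\sum_{i=1}^MX(a_{i-1},a_i)-Mm(L)\Big|\le L^{\chi+\delta}\quad\text{for all choices } a_i\in S_i. \tag{3}$$

The choice $a_i=iLe_1$ bounds $X(0,Ne_1)$ from above by the sum in (3). For a lower bound, let $a_i$ be the point where a shortest path from $\hat0$ to $\widehat{Ne_1}$ first meets the hyperplane $x_1=iL$, with $a_0=0$ and $a_M=Ne_1$. By Lemma 7(ii), $a_i\in S_i$. Since $|a_i-a_{i-1}|\ge L$, Lemma 5 shows that $X(0,Ne_1)$ is at least the sum in (3) minus $M\lambda_L$.

It follows that $|X(0,Ne_1)-Mm(L)|\le2L^{\chi+\delta}$ w.o.p. For small $\delta$, the right side is at most $N^a$ for some fixed $0<a<\chi$. Lemma 6(ii) now gives $\chi\le a$, a contradiction. ∎

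From now on, $L$ tends to infinity through the values given by Proposition 11.

### 6.2 Forcing Paths Through a Bump

A convex set need not contain the path in Proposition 11. That path is only almost shortest, and the set only approaches its ends. We remove both defects by planting a shortcut at a high point of the path.

Choose $h>0$ and $0<\kappa<1/2$ with
$$h^{\alpha-1}<\mu(1-2\kappa).$$
For $\alpha\ne1$ this is possible by taking $h$ large or small. For $\alpha=1$ it follows from Lemma 6(iii).

Given a large $R$, call a point $z$ *nice* if $P$ is $R$-regular on $B(z,4R)$ and every path inside $B(z,2R)$, with ends $a$ and $b$, has weight at least $\mu|a-b|-R^{0.6}$. This depends only on $P\cap B(z,5R)$. By Lemma 7, its probability tends to $1$ as $R\to\infty$.

**Lemma 14.** *For every large $R$, there is a set $\mathcal F$ of configurations in $B(z,R)$, of positive Poisson probability independent of $z$, with the following property. Let $z$ be nice. Let $\gamma$ be a path in $G$ with a vertex in $B(z,\kappa R)$ and both ends outside $B(z,2R)$. Replace $P\cap B(z,R)$ by a member of $\mathcal F$, and let $G'$ be the new Delaunay graph. Then:*

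(i) *the ends of $\gamma$ have distance at most $\operatorname{wt}(\gamma)-\mu\kappa R$ in $G'$;*

(ii) *every edge of $G'$ with both ends outside $B(z,2R)$ is an edge of $G$.*

*Proof.* Let $z=0$. Take a maximal $R^{-0.1}$-separated set of unit vectors. In each of these directions, place a *spoke* of points at spacing $h$, from radius $R^{0.9}$ to radius $R-R^{0.9}$. Distinct spokes are at least $R^{0.8}$ apart. Add a maximal $h$-separated set of points of $B(0,R-1)$ at distance at least $2h$ from all spoke points. Let $\mathcal F$ consist of all sufficiently small perturbations of this finite configuration.

Consecutive spoke points are adjacent in $G'$, because the ball having them as a diameter is empty. Each spoke has weight at most $h^{\alpha-1}R$. The new configuration is $R$-regular on $B(0,4R)$ up to constants. By Lemma 5(ii), vertices of $B(0,2R)$ within $O(R^{0.9})$ of each other have distance $o(R)$ in $G'$. Using two spokes, any two vertices within $R^{0.9}$ of the sphere $|x|=R$ therefore have distance at most $2h^{\alpha-1}R+o(R)$ in $G'$.

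Let $R'=R+3\log R$. Consider an open ball that meets $B(0,R)$ and has a boundary point outside $B(0,R')$. It contains a ball of radius $\log R$ in the shell between the two spheres, and hence a point of both configurations. So an edge of either graph with an end outside $B(0,R')$ has a witness avoiding $B(0,R)$, and belongs to both graphs. This proves (ii).

Let $a$ and $b$ be the first and last vertices of $\gamma$ in $B(0,R')$. They lie outside $B(0,R)$, and the parts of $\gamma$ before $a$ and after $b$ are present in $G'$. The part between them contains two edge-disjoint paths inside $B(0,2R)$ from $B(0,\kappa R)$ to the outside of $B(0,R)$. Its weight is thus at least $2\mu(1-\kappa)R-o(R)$. Rerouting it through two spokes saves at least $2\mu\kappa R-o(R)$, which proves (i). ∎

Tile $\mathbb R^d$ by cubes of diameter $\kappa R$. The nice centers form a stationary site percolation whose range of dependence, measured in cubes, does not depend on $R$. Fix $R$, independently of $L$, so large that Lemma 14 and Theorem 1(ii) apply and
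$$\mu\kappa R>4\Gamma+1,\qquad \kappa R>4\log R .$$

A point $z$ is a *gate* of two anchors $x,y$ if, for all vertices $x',y'$ with $D(x,x'),D(y,y')\le\Gamma$, every shortest path from $x'$ to $y'$ has a vertex in $B(z,2R)$.

**Proposition 15.** *With probability at least $L^{-5\beta}$, some anchor pair has a gate of height at least $w/3$.*

*Proof.* We consider only centers of the tiling that lie in $B(0,L)$ and have height at least $w/3$. Call such a center $z$ *useful* if it is nice and some almost shortest path joining an anchor pair has a vertex in $B(z,\kappa R)$.

We first count useful centers. Put $u=L^{1-3\beta}$. Since $\xi\ge1/2$, Lemma 7 shows that almost shortest paths whose ends are within $3u$ of each other stay within $o(w)$ of their segments. Take a path as in Proposition 11, with a vertex $v$ of height greater than $w$. In each direction along the path, take the first vertex at distance at least $u$ from $v$, or the end of the path if there is none. Call these vertices $v^-$ and $v^+$.

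As $v$ is within $o(w)$ of $[v^-,v^+]$, one of them, say $v^+$, has height at least $w-o(w)$. It is not an end of the path, so $|v-v^+|\ge u$. The subpath from $v$ to $v^+$ stays above height $w/2$. As a polygonal curve, it meets a connected set of $\Omega(u)$ cubes. By Theorem 1(ii), w.o.p. half of them have nice centers. These centers are useful, since edges meeting their cubes are shorter than $2\log R$. The expected number of useful centers is therefore $\Omega(L^{1-4\beta})$.

Now fix a center $z$ and resample $P\cap B(z,R)$ independently. This preserves the law of $P$. Suppose that $z$ was useful, with anchor pair $x,y$, and that the new points form a member of $\mathcal F$. Then $x$ and $y$ remain anchors, since $w\gg\ell$. By Lemma 14(i), their new distance satisfies
$$D'(x,y)<D(x,y)-4\Gamma .$$
By Lemma 14(ii), every walk from $x$ to $y$ in $G'$ with no vertex in $B(z,2R)$ has weight at least $D(x,y)$.

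If $D'(x,x'),D'(y,y')\le\Gamma$, then any concatenation of shortest paths $x\to x'\to y'\to y$ has weight at most $D'(x,y)+4\Gamma$. So it visits $B(z,2R)$. Its first and last pieces stay within $s$ of $x$ and $y$, so the middle piece does. Thus $z$ is a gate after resampling, and
$$\mathbb P(z\text{ is a gate of an anchor pair})\ge\mathbb P(\mathcal F)\,\mathbb P(z\text{ is useful}).$$

The expected number of centers that are gates is therefore $\Omega(L^{1-4\beta})$. This number is always $O(L^d)$, and w.o.p. it is at most $L^{1+\beta/2}\lambda_L$. Indeed, there are at most $\ell^{2d}\lambda_L=L^{\beta/2}\lambda_L$ anchor pairs, and the gates of a pair lie within $2R$ of one shortest path, which has at most $L\lambda_L$ vertices. Hence a gate exists with probability at least $L^{-4.5\beta}/\lambda_L\ge L^{-5\beta}$. ∎

### 6.3 The Growth of Weakly Convex Sets

Assume $d\ge3$ from now on, and put $g=L^{0.95}$. We show that gates occur on top of every hyperplane, with gaps of size at most $g$.

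**Lemma 16.** *W.o.p., for every $a\in B(0,L^3)$ and every unit vector $\nu$, there are anchors $x,y\in B(a,2L)$ with a gate $z\in B(a,g)$ such that*
$$|(x-a)\cdot\nu|\le2\ell,\qquad |(y-a)\cdot\nu|\le2\ell,\qquad (z-a)\cdot\nu\ge w/4 .$$

*Proof.* W.o.p., the gates of anchor pairs lie within $L^{0.8}$ of $[p,q]$. Cut this segment into $O(L^{0.05})$ pieces of length at most $g/4$. By Proposition 15, there is $a_0\in[p,q]$ for which the following event has probability at least $L^{-0.08}$: some anchor pair has a gate of height at least $w/3$ in $B(a_0,g/3)$.

By locality, this event agrees w.o.p. with an event determined by the points within $2L^{0.8}$ of the first coordinate axis. The translates of the latter by $5jL^{0.8}e_2$, for integers $0\le j<L^{0.1}$, are independent. So w.o.p. one of them occurs. Since $d\ge3$, these translations preserve heights.

This proves the claim for $a=a_0$ and $\nu=e_d$, with the stronger bounds $3L/2$, $g/2$, $\ell$, $w/3$ in place of $2L$, $g$, $2\ell$, $w/4$. Invariance under isometries and a union bound over $1/L$-nets of the points $a$ and the directions $\nu$ complete the proof. ∎

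The points of the lattice $d^{-1/2}L^2\mathbb Z^d$ are called *sites*. A site $o$ is *good* if:

(a) $P$ is $L$-regular on $B(o,10L^2)$;

(b) for all $u\in[s,L]$ and all vertices $x,y\in B(o,5L^2)$ with $|x-y|\le u$, the set $I(x,y)$ $u^{\xi+\beta}$-fills $[x,y]$;

(c) the conclusion of Lemma 16 holds for all $a\in B(o,4L^2)$ and all $\nu$.

By Lemmas 7 and 16, a site is good w.o.p. By (a) and Lemma 5, goodness is determined by $P\cap B(o,11L^2)$. For a good site, any two vertices of $B(o,5L^2)$ within $5L$ of each other have $D$-distance at most $L^2$.

Say that $K$ *occupies* $U$ if it is dense at $(m,s)$ for every $m\in U$.

**Lemma 17.** *Let $L$ be large and let $o$ be good. If an $L^2$-convex set $K$ occupies $B(o,L^2)$, then it occupies $B(o,2L^2)$.*

*Proof.* Suppose that $K$ occupies $B(o,r)$, where $L^2\le r\le2L^2$, and let $r<|m-o|\le r+1$. It suffices to show that $K$ is dense at $(m,s)$. Choose coordinates with $m=0$ and with $o$ on the negative $e_d$-axis. Let $e$ be any unit vector orthogonal to $e_d$.

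Apply (c) with $a=10ge-3\ell e_d$ and $\nu=e_d$. The two anchors have heights in $[-5\ell,-\ell]$ and lie within $3L$ of $m$. Their distance from $o$ is therefore at most $r+1-\ell+9L^2/r\le r$. By the definition of an anchor, $K$ contains vertices $x',y'$ at $D$-distance at most $\Gamma$ from them. It then contains $I(x',y')$, and hence a vertex within $2R$ of the gate. This vertex is within $2g$ of $10ge$ and has height at least $w/5$.

The point $10ge-we_d$ also lies in $B(o,r)$. So $K$ has a second vertex within $2g$ of $10ge$, of height at most $-w/5$.

Let $e$ vary. For both families of vertices, the convex hull of their projections to $\{x_d=0\}$ contains the horizontal ball of radius $8g$ around $m$. Consequently,
$$\operatorname{conv}(K\cap B(m,12g))\supseteq B(m,w/5).$$
By (b), $K$ is $(26g)^{\xi+\beta}$-straight on $B(m,13g)$. Since $\xi\ge1/2$, we have $0.95(\xi+\beta)<\xi-\beta$, and so $(26g)^{\xi+\beta}=o(w)$. Lemma 8(i) now shows that $K$ is dense at $(m,w/5)$. By (b) and Lemma 8(ii), it is dense at $(m,s)$. ∎

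*Proof of Theorem 3.* We may assume $\varepsilon<1/4$. Call a site $o$ *perfect* if, for all $u\ge s$ and all vertices $x,y\in B(o,L^2+2u)$ with $|x-y|\le4u$, we have $D(x,y)\le5\mu u$ and the set $I(x,y)$ $u/(8d)$-fills $[x,y]$. Summing the failure probabilities in Lemma 7 over all integer scales at least $s$ shows that a site is perfect w.o.p.

Fix $L$ so large that Lemma 17 applies, a site is perfect with probability at least $1/2$, and Theorem 1(ii) applies to the good sites. This also fixes $s$. Let $\mathcal C$ be the infinite cluster of good sites. Let $Z$ be the union of the cubes of side $d^{-1/2}L^2$ centered at the sites of $\mathcal C$. The ergodic theorem gives (i). It also shows that the perfect sites of $\mathcal C$ have positive density.

If an $L^2$-convex set occupies $B(o,L^2)$ for one $o\in\mathcal C$, then by Lemma 17 it does so for all neighbors of $o$, and hence for all of $\mathcal C$. In particular, it $s$-fills $Z$.

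For $0<\eta<1$, let $E(t,\eta)$ be the following event: every $3\mu t$-convex set $K$ for which $\operatorname{conv}(K\cap B(0,t))$ contains a ball of radius $\eta t$ $s$-fills $Z$. We claim that, almost surely, $E(t,\eta)$ holds for all large $t$.

Let $B(a,\eta t)$ be such a ball. By Lemma 7, $K$ is $o(t)$-straight on $B(0,1.2t)$. By Lemma 8(i), it $o(t)$-fills $B(a,\eta t)$. For large $t$, every ball of radius $\eta t/4$ inside $B(0,t)$ contains a perfect site of $\mathcal C$. Choose such a site $o\in B(a,\eta t/4)$. For each $m\in B(o,L^2)$, the set $K$ is dense at $(m,\eta t/2)$. Since $o$ is perfect, Lemma 8(ii) shows that $K$ is dense at $(m,s)$. Thus $K$ occupies $B(o,L^2)$, which proves the claim.

Part (ii) follows by taking $t$ to be a large multiple of $n$, and $\eta$ small in terms of $A$.

For (iii), put $\varepsilon'=\varepsilon/3^{d+1}$. Tile $\mathbb R^d$ by cubes of side $t$ centered at sites, where $t$ is a multiple of the lattice spacing. Call a cube *typical* if

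- the translate of $E(\sqrt d\,t,\eta)$ to its center holds, and
- the convex hull of any set of at least $\varepsilon't^d$ of its vertices contains a ball of radius $\eta\sqrt d\,t$.

For small $\eta$ with $1/\eta$ an integer, a cube is typical with probability tending to $1$ as $t\to\infty$. To see this for the second condition, note that by John's theorem a convex set without such a ball lies in a slab of width $O(\eta t)$. The slab meets $O(\eta^{1-d})$ subcubes of side $\eta t$. With probability tending to $1$, each subcube has at most $2(\eta t)^d$ vertices, so the slab contains only $O(\eta t^d)$ vertices of the cube.

By the Cauchy–Schwarz inequality, we can fix $t$ so that the number of vertices of a cube, counted only when the cube is atypical, has expectation less than $\varepsilon't^d$. For large $n$, the ball $B(0,n)$ is covered by at most $(3n/t)^d$ cubes. By the ergodic theorem, the atypical ones contain at most $\varepsilon n^d/3$ vertices. A set with $\varepsilon n^d$ vertices in $B(0,n)$ therefore has at least $\varepsilon't^d$ vertices in some typical cube. This proves (iii) with $\theta_0=3\mu\sqrt d\,t$. ∎

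## 7 Concluding Remarks

Theorems 2 and 3 show that experiments on planar Delaunay graphs are not representative of higher-dimensional data. Shortest paths are asymptotically straight in every dimension, but only in the plane does this carry over to hulls. We worked with the infinite graph to avoid the long edges at the boundary of a finite triangulation.

Several questions remain open. The constants $s$ and $\theta_0$ are not effective, because the scale $L$ is found by contradiction. We have not determined the density of a collapsed hull. It can be less than one: for $\alpha=0$, a vertex whose neighbors form a clique is never an inner vertex of a shortest path. We also do not know whether three non-collinear points suffice in Theorem 3(ii). Finally, apart from the regularity estimates, the Delaunay structure enters the proof of Theorem 3 only through Lemmas 6(iii), 12 and 14. Analogues of these for $k$-nearest-neighbor graphs would be a natural next step.

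## Appendix

*Proof of Lemma 6.* Write $T_r=T(0,re_1)$.

(i) Tile $\mathbb R^d$ by cubes of side $\log r$. W.o.p., each cube meeting $B(0,r^2)$ contains between $1$ and $2\log^dr$ points. Condition on this event. The cubes remain independent. By Lemma 5, $T_r$ depends only on these cubes, and a shortest path $x_0,\dots,x_k$ has $k\le r\lambda_r$. Let $J$ be the set of cubes within $10\sqrt d\log r$ of its vertices, so that $|J|\le r\lambda_r$.

In any other admissible configuration, with distance function $T'$,
$$T'_r\le T'(0,x_0)+\sum_{i<k}T'(x_i,x_{i+1})+T'(x_k,re_1).$$
A term can exceed its old value only if a nearby cube of $J$ has changed, and it is then at most $\lambda_r$. Each cube affects at most $\lambda_r$ terms. So Theorem 1(i) applies with $c=\lambda_r$, which proves (i).

(ii) The path constructed in the proof of Lemma 5(ii) shows that $\mathbb E\,T_r^2\le(2+r)^{O(1)}$. The function $F(r)=\mathbb E\,T_r$ is thus locally bounded. It is subadditive, so $\mu$ exists and $F(r)\ge\mu r$. If $|T_r-m(r)|\le r^a$ w.o.p., the moment bound gives $m(r)=F(r)+O(r^a)$.

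A shortest path from $\hat0$ to $\widehat{2re_1}$ first reaches the boundary of $B(0,r)$ no later than it last meets the boundary of $B(2re_1,r)$. By isotropy, Lemma 5 and a union bound over unit nets of the two spheres, $T_{2r}\ge2F(r)-O(r^a)$ w.o.p. Hence
$$F(r)\le F(2r)/2+O(r^a).$$
Iterating gives $F(r)\le\mu r+O(r^a)$, since $a<1$. Thus $m(r)=\mu r+O(r^a)$.

Together with (i), this shows that $T_r=\mu r+O(r^{0.6})$ w.o.p. Lemma 5 gives $T_r\ge r/\lambda_r$ w.o.p., so $\mu>0$.

(iii) Clearly $\mu\ge1$. Suppose $\mu=1$. W.o.p., the steps $v$ of a shortest path from $\hat0$ to $\widehat{re_1}$ then satisfy $\sum(|v|-v_1)=O(r^{0.6})$. There are at least $r/(3\log r)$ steps, and all but $O(r^{0.9})$ of them lie in
$$V=\{v:\ |v|\le2\log r,\ |v|-v_1\le r^{-0.3}\}.$$
So some $30d$ consecutive steps lie in $V$. But $\operatorname{vol}V\le r^{-0.1}$ for large $r$. The expected number of sequences of distinct points of $P$ that start in $B(0,r^2)$ and make $30d$ steps in $V$ is therefore $O(r^{2d-3d})=o(1)$, a contradiction. ∎
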